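\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\title{Rigidity and hidden convexity for stable manifolds of Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable manifold methods for nonlinear optimal control, including their data-driven versions, assume that the stable manifold of the characteristic system of the Hamilton-Jacobi-Bellman (HJB) equation is a graph over the states. This paper asks which plants have this property for every quadratic cost.

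We give a complete answer for analytic control-affine systems with controllable linearization and at least three states, when the positive definite weights may depend on time and contain cross terms. The property holds if and only if $\dot x=Ax+Bu+\phi(x,u)x$, where the scalar function $\phi$ satisfies an explicit dissipation inequality. One change of variables then makes all the optimal control problems convex. The odd cubic systems in this class are exactly $\dot x=(I+xx^\top S)(Ax+Bu)+(x^\top Nx)x$ with $S,N\succeq0$.

Two further theorems concern constant weights without cross terms. A smooth, globally Lipschitz system $\dot x=f(x)+u$ with at least two states has the graph property for all such weights if and only if it is linear. For a generic smooth system with at least three states and any number of inputs, and for any neighborhood of the equilibrium, there are such weights for which the stabilizing solution does not extend to a $C^1$ solution on that neighborhood.
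\end{abstract}

\section{Introduction}

In linear regulator theory, the weights of a quadratic cost can be tuned freely. Every choice gives a smooth value function, and every stabilizing solution of the necessary conditions is optimal. Many methods for nonlinear systems rely on the same picture.

The stable manifold method is one of them \cite{vdS,SvdS,Chen}. It computes the orbits of the characteristic Hamiltonian system that converge to the origin, and reads the optimal feedback from the manifold that they form. Chen and Zhu \cite{CZ} recently combined it with Koopman operator learning and estimated the resulting control error. They assume that the stable manifold is the graph of the gradient of a $C^2$ value function on the whole design domain \cite[Remark 5.1]{CZ}, and make a similar assumption on the learned system. The classical theory gives this only on a neighborhood of the equilibrium, whose size depends on the weights.

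One would like to verify the assumption once for a plant and then tune the weights, as in the linear case. We ask for which plants this is possible. It turns out that they are rare, that some of them are nonlinear, and that a hidden convexity accounts for the nonlinear ones.

\subsection{Related Work}

The local theory goes back to Lukes \cite{Lukes}. For a fixed cost, the relations between conjugate points, multiple optimal controls and singularities of the value function are well understood \cite{CF,CS}, and Day \cite{Day} relates folded stable manifolds to viscosity solutions. Lemmas \ref{l:ver} and \ref{l:rel} below are versions of these known facts. Folds have been computed for the inverted pendulum \cite{OH}, and Clark \cite{Clark} connects them with obstructions to smooth stabilization. Agrachev and Chittaro \cite{AC} give a curvature condition that suffices for a smooth optimal feedback. These works treat one cost at a time.

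The closest results that range over a class of costs concern tracking. Pighin \cite{Pighin} constructs targets with several optimal controls for semilinear equations. Christof and Hafemeyer \cite{CH} use the convexity of Chebyshev sets to show that such targets exist whenever the control-to-state map is weakly continuous and not affine. Both arguments move the target. In regulation the target is the equilibrium and only the weights vary. The analogue of the theorem in \cite{CH} is then false, as our nonlinear class shows. Our question also resembles the rigidity theorems for systems without conjugate points \cite{Hopf,BP}.

Several familiar ideas enter the proofs. Designing a cost around a given control is the viewpoint of inverse optimality \cite{Kalman}. Removing a term $\phi(x)x$ by a scalar integrating factor is classical for the quasispecies equation \cite{TM}. We also use the theory of dissipative linear systems \cite{Willems}, and the fact that unstable zero dynamics bound the cost of cheap control from below \cite{SBKM}.

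\subsection{Contributions}

All systems below are control-affine and have a controllable linearization.

(1) For analytic systems with $n\ge3$ states, the stable manifold is a graph for all time-varying quadratic costs, with cross terms allowed, if and only if the nonlinearity has the radial form $\phi(x,u)x$ and satisfies a dissipation inequality (Theorem \ref{t:main}). The radial form is also necessary for $n=2$. For this class of costs, every nonlinear analytic system containing an equation such as $\dot x_1=x_2$ is therefore excluded.

(2) For the systems so characterized, a change of variables independent of the weights makes the optimal control problem convex (Proposition \ref{p:convex}). For $n\ge3$, we list all quadratic and all odd cubic members of the class (Corollary \ref{c:list}).

(3) For $\dot x=f(x)+u$ with $n\ge2$, constant weights without cross terms already force rigidity. If the value function is $C^1$ for all of them, then a globally Lipschitz $f$ is linear, and an odd cubic $f$ equals $Ax+(x^\top Nx)x$ with $N\succeq0$. The converses also hold (Theorem \ref{t:full}).

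(4) For $n\ge3$ and any number of inputs, we give an open and dense condition on the second-order Taylor coefficients under which the regularity assumption of \cite{CZ} fails on any prescribed domain, for suitable constant weights without cross terms (Theorem \ref{t:generic}).

The proof of (1) rests on one observation. A curve of covectors is the costate of a given trajectory, for some quadratic cost, as soon as a single scalar inequality holds. We use this freedom to concentrate the second variation at one point, which forces the radial form. The remaining part of the second variation is exactly the Hessian needed for (2). Constant weights do not give this freedom, so (3) and (4) are proved by two scaling limits.

\subsection{Organization}

Section \ref{s:pre} reviews stable manifolds. Section \ref{s:nec} derives the necessary conditions. Section \ref{s:class} proves hidden convexity and the classification. Section \ref{s:const} treats constant weights, and Section \ref{s:ex} gives examples.

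\subsection{Notation}

We write $z=(x,u)\in\R^n\times\R^m$ and $|z|_M^2=z^\top Mz$. The standard unit vectors are $e_i$, and $D^2F[Y,Y]$ is the second derivative of $F$ in the direction $Y$. The relation $S\succeq0$ means that $S$ is symmetric and positive semidefinite.

\section{Preliminaries}\label{s:pre}

Consider the system
\begin{equation}\label{e:sys}
\dot x=F(z)=f(x)+g(x)u .
\end{equation}

\textbf{Assumption 1.} The maps $f,g$ are $C^\infty$ on $\R^n$, $f(0)=0$, and $(A,B)=(Df(0),g(0))$ is controllable.

This is assumed throughout. A \emph{weight} is a smooth family $M(t)$, $t\in\R$, of symmetric positive definite matrices of size $n+m$, constant for large $t$. It is \emph{standard} if $M=\operatorname{diag}(Q,W)$ is constant and block diagonal. The cost is
\[
J=\frac12\int_{t_0}^\infty|z|_M^2\,dt .
\]
A trajectory is \emph{admissible} if $z\in L^2$. Crossing an annulus $r\le|x|\le2r$ costs at least a fixed positive amount, so admissible trajectories satisfy $x(t)\to0$. Their initial states form an open set $\D\ni0$ that does not depend on $M$. The infimum of $J$ is the value function $V$ on $\R\times\D$. We call the plant \emph{proper} if admissible trajectories with bounded initial states and bounded $L^2$ norms have uniformly bounded states. This holds, for example, when $f$ is globally Lipschitz and $g$ is bounded.

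The HJB equation is
\begin{equation}\label{e:HJB}
\partial_tV+H(t,x,\nabla V)=0,\qquad H(t,x,p)=\min_u\big\{p\cdot F(z)+\tfrac12|z|_M^2\big\},
\end{equation}
and its characteristic system can be written as
\begin{equation}\label{e:char}
\dot x=F(z),\qquad Mz=-(\dot p,0)-DF(z)^\top p .
\end{equation}
A \emph{stable extremal} is a solution with $(x,p)\to0$ as $t\to\infty$.

We recall the local theory \cite{Lukes,vdS,SvdS}. For a constant weight, the origin is a hyperbolic equilibrium of \eqref{e:char}. Its local stable manifold is the graph of $\nabla V_0$, where $V_0$ is a smooth positive definite solution of \eqref{e:HJB} near the origin, called the stabilizing solution. Since leaving a small ball has a fixed positive cost, $V=V_0$ near the origin. For a general weight the same holds at large times. Hence stable extremals decay exponentially, and their points $(t,x,p)$ form a connected, injectively immersed manifold $\Lambda_M$ of dimension $n+1$.

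Two standard facts will be used. First, a trajectory that is optimal among those in an open set containing it and the origin is a stable extremal. Indeed, its tail is the local optimal trajectory, and its initial part solves a free endpoint problem with terminal cost $V_0$. Second, stable orbits persist. Suppose that vector fields vanishing at the origin converge in $C^\infty_{\rm loc}$ to one for which the origin is hyperbolic. Then each orbit of the limit that tends to the origin is a uniform limit on $[0,\infty)$ of such orbits of the approximating fields, with uniform exponential decay.

We consider four properties of a weight $M$.
\begin{itemize}
\item[(G)] $\Lambda_M$ is a graph: its projection to $(t,x)$ is a diffeomorphism onto an open set.
\item[(O)] Every stable extremal is optimal.
\item[(S)] $V$ is $C^1$ on $\R\times\D$.
\item[(U)] From each point of $\R\times\D$ there is exactly one optimal control.
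\end{itemize}

\begin{lemma}\label{l:ver}
Let $\Psi$ be a $C^1$ solution of \eqref{e:HJB} on an open set $\mathcal O\subset\R\times\R^n$. Suppose that $\Psi$ is defined and equal to $V_0$ for all large $t$ and small $x$. Then every stable extremal in $\mathcal O$ is optimal among the admissible trajectories in $\mathcal O$ with the same initial condition.
\end{lemma}

Under (G), the cost of the stable extremal over $(t,x)$ is such a function $\Psi$, because its differential is $p\,dx-H\,dt$ by the first variation formula.

\begin{lemma}\label{l:rel}
Property {\rm(S)} implies {\rm(O)}. For a proper plant, optimal controls exist on $\R\times\D$, property {\rm(G)} implies {\rm(S)} and {\rm(U)}, and {\rm(U)} implies {\rm(O)}.
\end{lemma}

Both lemmas are proved in Appendix \ref{a:proofs}.

\section{Necessary conditions for the graph property}\label{s:nec}

In this section we suppose that $n\ge2$ and that the following holds.

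\textbf{Assumption 2.} Every weight has at least one of the properties (G) and (O).

\subsection{An inequality for the variational system}

A \emph{variation} along a smooth trajectory $z$ is a smooth curve $Y=(y,v)$ with
\[
\dot y=DF(z)Y,\qquad y(0)=0 .
\]
Let $E(z)=DF(z)z-F(z)$. For a curve of covectors $p(t)$, put
\[
\mu[p]=-\frac{d}{dt}(p\cdot x)-p\cdot E(z).
\]

\begin{lemma}\label{l:key}
Let $z$ be a smooth trajectory on $[0,T]$ with $x(t)\in\D\setminus\{0\}$, and let $Y$ be a variation. Let $p$ be smooth on $[0,T]$ and zero near $T$, and put $\pi=p\cdot y$. Suppose that $\mu[p]\ge0$, and that $\dot\pi=0$ wherever $\mu[p]=0$. Then, with $0/0=0$,
\begin{equation}\label{e:key}
\int_0^T\Big(\frac{\dot\pi^2}{\mu[p]}+p\cdot D^2F(z)[Y,Y]\Big)dt\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
1. Let $V_0$ be the stabilizing solution for the weight $I$. We extend $z$ to a smooth trajectory on $[0,\infty)$ with $x\ne0$, which follows the local optimal feedback of $V_0$ after some time $T_1>T$. To do so, follow an admissible trajectory from $x(T)$ until it first enters a small ball, switch to that feedback, and smooth the control by a change that is small in $L^2$. Extend $Y$ as a variation, and extend $p$ by zero.

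2. There is a smooth curve $p_0$ with $\mu[p_0]>0$ everywhere and $p_0=\nabla V_0(x)$ for $t\ge T_1$. Indeed, \eqref{e:char} gives $\mu[\nabla V_0(x)]=|z|^2$ for $t\ge T_1$. Extend this function to a smooth positive function $\mu_0$ on $[0,\infty)$. Extend the component of $\nabla V_0(x)$ orthogonal to $x$ to a smooth curve $p^\perp\perp x$. For $p_0=p^\perp+\alpha x/|x|^2$, the equation $\mu[p_0]=\mu_0$ is a linear ODE for $\alpha$, which we solve backward from $T_1$.

3. For $\lambda>0$, define
\[
p_\lambda=p_0+\lambda p,\qquad \zeta=-(\dot p_\lambda,0)-DF(z)^\top p_\lambda,\qquad
M=\frac{\zeta\zeta^\top}{\mu[p_\lambda]}+I-\frac{zz^\top}{|z|^2}.
\]
Direct calculation gives $\zeta\cdot z=\mu[p_\lambda]>0$ and $\zeta\cdot Y=-\frac d{dt}(p_\lambda\cdot y)$. Thus $M$ is positive definite and $Mz=\zeta$. For $t\ge T_1$ we have $\zeta=z$ and $M=I$. After an arbitrary smooth positive definite extension to $t<0$, the family $M$ is a weight, and $(z,p_\lambda)$ is a stable extremal for it.

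4. Use the control $u+\varepsilon v$ on $[0,T_1]$ and the local optimal feedback afterwards. By Assumption 2 and Lemma \ref{l:ver}, the cost has a local minimum at $\varepsilon=0$. Its second derivative is
\[
\int_0^{T_1}\big(|Y|_M^2+p_\lambda\cdot D^2F[Y,Y]\big)dt+D^2V_0(x(T_1))[y(T_1),y(T_1)]\ge0 .
\]
With $\pi_0=p_0\cdot y$, the Cauchy-Schwarz inequality gives
\[
|Y|_M^2\le\frac{(\dot\pi_0+\lambda\dot\pi)^2}{\mu_0+\lambda\mu[p]}+|Y|^2
\le\frac{\dot\pi_0^2}{\mu_0}+\lambda\frac{\dot\pi^2}{\mu[p]}+|Y|^2 .
\]
Dividing by $\lambda$ and letting $\lambda\to\infty$ proves \eqref{e:key}.
\end{proof}

\subsection{The nonlinearity is radial}

\begin{prop}\label{p:radial}
Near $z=0$ there is a smooth scalar function $\phi$, affine in $u$ and with $\phi(0)=0$, such that
\begin{equation}\label{e:radial}
F(x,u)=Ax+Bu+\phi(x,u)\,x .
\end{equation}
If $f$ and $g$ are real analytic, this holds on all of $\R^{n+m}$.
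\end{prop}

\begin{proof}
We first show that, for small $z_*=(x_*,u_*)$ with $x_*\ne0$,
\begin{equation}\label{e:sign}
c\cdot x_*=0,\quad c\cdot E(z_*)<0\quad\Longrightarrow\quad c\cdot D^2F(z_*)[z_*,z_*]\ge0 .
\end{equation}

1. Let $z$ be the trajectory on $[0,2]$ with $u\equiv u_*$ and $x(1)=x_*$. For small $z_*$ it stays in $\D$, and its linearization is controllable on $[0,1]$, since its Gramian is close to that of $(A,B)$. The points $z_*$ for which it meets $x=0$ lie in a smooth image of a set of dimension $m+1<n+m$. By continuity it suffices to prove \eqref{e:sign} for the other points. Choose a variation with $Y(1)=z_*$. This is possible because smooth controls with a prescribed value at $t=1$ form a dense affine subspace of $L^2(0,1)$.

2. Near $t=1$, choose a smooth curve $c(t)\perp y(t)$ with $c(1)=c$. Let $a=c(t)\cdot x=c(t)\cdot(x-y)$. Then
\[
a(1)=0,\qquad \dot a(1)=-c\cdot E(z_*)>0 .
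\]
Hence $\dot a+c(t)\cdot E(z)=ra$ for a smooth function $r$ near $t=1$. Let $\chi\ge0$ be a narrow bump that is nondecreasing for $t<1$ and nonincreasing for $t>1$. For $p=\chi e^{-\int_1^tr}c(t)$ we get
\[
p\cdot y=0,\qquad \mu[p]=-e^{-\int_1^tr}\,a\dot\chi\ge0 .
\]
Lemma \ref{l:key} gives $\int p\cdot D^2F[Y,Y]\,dt\ge0$. Shrinking the support of $\chi$ proves \eqref{e:sign}.

3. Fix a small $z$ with $x\ne0$, and a vector $c\perp x$. The function $h(\rho)=c\cdot E(\rho z)$ on $[0,1]$ satisfies $h(0)=0$ and $h'(\rho)=\rho\,c\cdot D^2F(\rho z)[z,z]$. By \eqref{e:sign}, $h'\ge0$ wherever $h<0$. Thus $h\ge0$, and replacing $c$ by $-c$ gives $h=0$. Therefore
\[
\frac d{d\rho}\,\frac{c\cdot F(\rho z)}{\rho}=\frac{h(\rho)}{\rho^2}=0,
\]
so $c\cdot F(z)=c\cdot(Ax+Bu)$. The remainder $R=F-Ax-Bu$ thus satisfies $x_iR_j=x_jR_i$ near $z=0$, and everywhere in the analytic case. In particular $R_1$ vanishes on $x_1=0$. The function $\phi=R_1/x_1$ is smooth and gives \eqref{e:radial}, and $\phi(0)=0$ because $DR(0)=0$.
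\end{proof}

\subsection{The dissipation inequality}

Suppose that \eqref{e:radial} holds on $\R^{n+m}$, and put $\sigma=D\phi(z)z$. Then
\begin{equation}\label{e:EF}
E=\sigma x,\qquad D^2F[Y,Y]=D^2\phi[Y,Y]\,x+2(D\phi\,Y)\,y .
\end{equation}
Along a trajectory and a variation, define $\theta,\vartheta,\beta$ by
\begin{equation}\label{e:tb}
\dot\theta=\phi(z),\qquad \dot\vartheta=D\phi(z)Y,\qquad \dot\beta=\sigma\beta+D^2\phi(z)[Y,Y],
\end{equation}
with zero initial values. The \emph{dissipation inequality} is the condition
\begin{equation}\label{e:D}
\beta(t)\ge\vartheta(t)^2\quad\text{for all smooth trajectories in $\D$, all variations and all $t\ge0$.}
\end{equation}
It involves the plant only.

The rescaled curve $Z=e^{-\theta}z$ is a trajectory of the linear system $(A,B)$. Similarly, the formula
\begin{equation}\label{e:Delta}
Y=e^\theta\Delta+\vartheta z
\end{equation}
matches the variations $Y$ bijectively with the smooth trajectories $\Delta=(\eta,\nu)$ of $\dot\eta=A\eta+B\nu$, $\eta(0)=0$. Given $\Delta$, one recovers $\vartheta$ from $\dot\vartheta=\sigma\vartheta+e^\theta D\phi\,\Delta$.

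\begin{prop}\label{p:diss}
If $n\ge3$ and \eqref{e:radial} holds on $\R^{n+m}$, then \eqref{e:D} holds.
\end{prop}

\begin{proof}
1. Fix $z$ and $Y$ on $[0,T]$. The inequality passes to limits, so we may perturb both. Moving $x(0)$ off a curve, we may assume that $x\ne0$. Adding $B^\top e^{-tA^\top}c$ to $\nu$ adds
\[
e^{tA}\Big(\int_0^te^{-sA}BB^\top e^{-sA^\top}ds\Big)c
\]
to $\eta(t)$, and this matrix is invertible for $t>0$. The vectors $c$ for which the new $\eta(t)$ lies in $\R x(t)$ for some $t\in(0,T]$ thus form a smooth image of a two-dimensional set. Since $n\ge3$, we may assume that $x$ and $y$ are linearly independent on $(0,T]$.

Let $\gamma=x\cdot y/|x|^2$. If $\alpha,\pi$ are smooth functions with $\pi=\gamma\alpha$ near $t=0$, then
\[
p=\frac{\alpha}{|x|^2}\,x+\frac{\pi-\gamma\alpha}{|y-\gamma x|^2}\,(y-\gamma x)
\]
is smooth on $[0,T]$. It satisfies $p\cdot x=\alpha$, $p\cdot y=\pi$ and $\mu[p]=-\dot\alpha-\sigma\alpha$.

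2. Take a smooth $\mu\ge0$ with compact support in $(0,T)$, and solve
\[
\dot\alpha=-\sigma\alpha-\mu,\qquad \dot\pi=\vartheta\mu,\qquad \alpha(T)=\pi(T)=0 .
\]
By \eqref{e:EF} and integration by parts, the expression in \eqref{e:key} for this pair is
\begin{equation}\label{e:test}
\int_0^T\big(\vartheta^2\mu+\alpha(\dot\beta-\sigma\beta)+2\pi\dot\vartheta\big)dt=\int_0^T(\beta-\vartheta^2)\mu\,dt .
\end{equation}

3. It remains to arrange $\pi=\gamma\alpha$ near $t=0$. Add $\varepsilon^{-3/2}\omega(t/\varepsilon)$ to $\mu$, where $\omega\ge0$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. The new solution $\tilde\alpha$ differs from $\alpha$ only on $[0,2\varepsilon]$, where it is $O(\varepsilon^{-1/2})$ and its derivative is $O(\varepsilon^{-3/2})$. Put
\[
\tilde\pi=\chi(t/\varepsilon)\,\pi+\big(1-\chi(t/\varepsilon)\big)\gamma\tilde\alpha,
\]
where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. Since $\gamma=O(t)$, on $[0,\varepsilon]$ the function $\tilde\pi$ is $O(1)$ and its derivative is $O(\varepsilon^{-1})$. Each term of \eqref{e:key} therefore changes by $O(\varepsilon^{1/2})$.

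Lemma \ref{l:key} applies to $(\tilde\alpha,\tilde\pi)$. Letting $\varepsilon\to0$ shows that \eqref{e:test} is nonnegative. As $\mu$ was arbitrary, $\beta\ge\vartheta^2$.
\end{proof}

\section{Hidden convexity and the classification}\label{s:class}

\subsection{Convexity in the rescaled variables}

We now drop Assumption 2. Call a trajectory \emph{regular} if $z$ is smooth and decays exponentially. Stable extremals are regular. The infimum of the cost over regular trajectories is $V$, as one sees by smoothing a control and switching to the local optimal feedback at a late time.

\begin{prop}[Hidden convexity]\label{p:convex}
Let $n\ge1$, and suppose that \eqref{e:radial} holds on $\R^{n+m}$ together with \eqref{e:D}. Then the map $z\mapsto Z=e^{-\theta}z$ sends the regular trajectories with a given initial state bijectively onto a convex set. For every weight, the cost is a convex function of $Z$, and {\rm(G)} and {\rm(O)} hold.
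\end{prop}

\begin{proof}
We take the initial time to be $0$. The curve $Z$ determines $z$ through $\dot\theta=\phi(e^\theta Z)$. Let $z_0,z_1$ be regular trajectories with the same initial state. Their functions $\theta_0,\theta_1$ are bounded, since $\phi(0)=0$. For $\rho\in[0,1]$ and $r\ge0$, put $Z_\rho=(1-\rho)Z_0+\rho Z_1$, and let $\theta_{\rho,r}$ solve
\begin{equation}\label{e:scalar}
\dot\theta=\phi(e^\theta Z_\rho),\qquad \theta(0)=-r .
\end{equation}

1. Where it is defined, $z=e^\theta Z_\rho$ is a trajectory of \eqref{e:sys}, and $Y=\partial_\rho z$ is a variation. Differentiating \eqref{e:scalar} twice in $\rho$ and comparing with \eqref{e:tb} gives
\[
\vartheta=\partial_\rho\theta,\qquad \beta=\partial_\rho^2\theta-\vartheta^2,\qquad \partial_\rho^2z=2\vartheta Y+\beta z .
\]
Consequently
\begin{align}
\partial_\rho^2\,e^{-2\theta}&=-2e^{-2\theta}(\beta-\vartheta^2),\label{e:conc}\\
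\tfrac12\partial_\rho^2|z|_M^2&=|Y+\vartheta z|_M^2+(\beta-\vartheta^2)|z|_M^2 .\label{e:conv}
\end{align}

2. Call $r$ good if the solutions $\theta_{\rho,r}$ exist on $[0,\infty)$ and are bounded above, uniformly in $\rho$. On a region $\theta\le C$, the right side of \eqref{e:scalar} and its derivatives in $(\theta,\rho)$ are $O(e^\theta e^{-ct})$ for some $c>0$. Hence large values of $r$ are good, and the good set is open by Gronwall's inequality.

For good $r$, the trajectories are regular and so lie in $\D$. By \eqref{e:D} and \eqref{e:conc}, $e^{-2\theta}$ is concave in $\rho$. Solutions of a scalar ODE are ordered by their initial values, so
\[
\theta_{\rho,r}\le\max(\theta_{0,r},\theta_{1,r})\le\max(\theta_0,\theta_1).
\]
This bound is independent of $r$, so the good set is also closed. Thus $r=0$ is good, and the image is convex. By \eqref{e:conv}, the cost is convex on it.

3. For an exponentially decaying variation along a regular trajectory, let $\mathcal Q(Y)\ge0$ be the integral over $[0,\infty)$ of the right side of \eqref{e:conv}. If $\mathcal Q(Y)=0$, then $Y=-\vartheta z$. This gives $\dot\vartheta=-\sigma\vartheta$, so $\vartheta=0$ and $Y=0$.

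Suppose that $z_0$ is a stable extremal and $z_1\ne z_0$. By \eqref{e:char}, $z_0^\top MY=-\frac d{dt}(p\cdot y)$, so the first derivative of the cost at $\rho=0$ vanishes. The second derivative is $\mathcal Q(Y)$, which is positive because $Y\neq0$ by \eqref{e:Delta}. By convexity, $z_1$ costs strictly more than $z_0$. This proves (O).

It also shows that two stable extremals with the same initial state have the same $z$. Their costates agree at large times and solve the same linear ODE, so they coincide. The projection of $\Lambda_M$ is therefore injective.

4. A tangent vector of $\Lambda_M$ in the kernel of the projection gives an exponentially decaying solution $(Y,\delta p)$ of the linearization of \eqref{e:char}, with $y(0)=0$. For such a solution,
\[
\int_0^\infty\big(|Y|_M^2+p\cdot D^2F[Y,Y]\big)dt=-\big[\delta p\cdot y\big]_0^\infty=0 .
\]
By \eqref{e:EF}, the curve $Y_2=(y_2,v_2)=2\vartheta Y+\beta z$ satisfies $\dot y_2=DF\,Y_2+D^2F[Y,Y]$. Integrating $\frac d{dt}(p\cdot y_2)$ gives $\int p\cdot D^2F[Y,Y]=\int z^\top MY_2$. The displayed integral thus equals $\mathcal Q(Y)$, and $Y=0$. Since $\delta p=D^2V_0\,y$ at large times, $\delta p=0$ as well. The projection is an injective local diffeomorphism, which is (G).
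\end{proof}

\subsection{The classification}

\begin{theorem}\label{t:main}
Let $n\ge3$, and let $f,g$ be real analytic and satisfy Assumption 1. The following are equivalent.
\begin{enumerate}
\item[(i)] The stable manifold is a graph for every weight.
\item[(ii)] For every weight, every stable extremal is optimal.
\item[(iii)] $F(x,u)=Ax+Bu+\phi(x,u)x$, and the dissipation inequality \eqref{e:D} holds.
\end{enumerate}
If {\rm(iii)} fails, there is a weight for which {\rm(G)}, {\rm(O)} and {\rm(S)} all fail. For a proper plant, {\rm(i)--(iii)} are also equivalent to {\rm(S)} for every weight, and to {\rm(U)} for every weight.
\end{theorem}

\begin{proof}
Each of (i) and (ii) implies Assumption 2, which implies (iii) by Propositions \ref{p:radial} and \ref{p:diss}. Proposition \ref{p:convex} gives the converses. The remaining statements follow from Lemma \ref{l:rel}.
\end{proof}

\begin{cor}\label{c:list}
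Let $f,g$ be real analytic and satisfy Assumptions 1 and 2.
\begin{enumerate}
\item[(a)] If $n\ge2$ and $c\cdot F$ is linear for some $c\ne0$, then $F$ is linear.
\item[(b)] If $n\ge3$ and $F$ is a polynomial of degree at most two in $(x,u)$, then $F$ is linear.
\item[(c)] If $n\ge3$ and $F$ is an odd polynomial of degree at most three in $(x,u)$, then
\begin{equation}\label{e:cubic}
F(x,u)=(I+xx^\top S)(Ax+Bu)+(x^\top Nx)\,x,\qquad S,N\succeq0 .
\end{equation}
\end{enumerate}
Conversely, in any dimension, every system \eqref{e:cubic} with $(A,B)$ controllable has {\rm(G)}, {\rm(O)}, {\rm(S)} and {\rm(U)} for every weight.
\end{cor}

\begin{proof}
In case (a), Proposition \ref{p:radial} gives $\phi\,(c\cdot x)=0$, so $\phi=0$.

In case (b), $\phi$ is linear. Along the zero trajectory $\beta=0$, so \eqref{e:D} gives $\phi(Y)=0$ for every variation. By controllability, $\phi=0$.

Now let $\phi$ be a quadratic form, as in (c) and in the converse. Then
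\[
e^{-2\theta(t)}=1-2\int_0^t\phi(Z)\,ds .
\]
By \eqref{e:conc} and \eqref{e:Delta}, condition \eqref{e:D} says that $\int_0^t\phi(\Delta)\,ds\ge0$ for all trajectories $\Delta$ of $(A,B)$ starting at zero. For a controllable linear system, this is equivalent to the existence of a nonnegative quadratic storage function \cite{Willems}. In other words, there is $S\succeq0$ with
\[
\phi(x,u)-x^\top S(Ax+Bu)\ge0\quad\text{for all }x,u .
\]
The left side is a nonnegative quadratic form that is affine in $u$. It therefore equals $x^\top Nx$ with $N\succeq0$, which gives \eqref{e:cubic}.

Finally, these plants are proper. A bound on $\|z\|_{L^2}$ bounds $\theta$, hence $\|Z\|_{L^2}$, hence the state of the linear system, and hence $x$. Proposition \ref{p:convex} and Lemma \ref{l:rel} prove the converse.
\end{proof}

\section{Constant weights without cross terms}\label{s:const}

\subsection{Fully actuated systems}

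\begin{theorem}\label{t:full}
Let $n\ge2$ and $F=f(x)+u$, with $f$ smooth and $f(0)=0$.
\begin{enumerate}
\item[(a)] Let $f$ be globally Lipschitz. Each of {\rm(G)}, {\rm(O)}, {\rm(S)}, {\rm(U)} holds for all standard weights if and only if $f$ is linear.
\item[(b)] Let $f$ be an odd polynomial of degree at most three. Each of {\rm(O)}, {\rm(S)} holds for all standard weights if and only if $f(x)=Ax+(x^\top Nx)x$ with $N\succeq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Corollary \ref{c:list}. For necessity, Lemma \ref{l:rel} allows us to assume (O) for all standard weights. This hypothesis is preserved when one linear change of coordinates is applied to both $x$ and $u$. Hence any nonzero linear form may serve as $x_1$. Write $x=(x_1,\xi)$.

1. We derive a limit problem. For $a,w>0$, $b\in\R^{n-1}$ and large $\lambda$, take
\[
Q=\begin{bmatrix}\lambda^2&\lambda b^\top\\ \lambda b&\lambda aI\end{bmatrix},\qquad
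W=\begin{bmatrix}1&0\\0&\frac w\lambda I\end{bmatrix},\qquad
G(x)=x_1f_1(x)+\frac a2|\xi|^2+x_1\,b\cdot\xi .
\]
Use the time $\tau=\lambda t$ and the canonical shift $p=\lambda x_1e_1+\tilde p$. The Hamiltonian becomes
\[
G(x)-x_1\tilde p_1-\frac{|\tilde p_\xi|^2}{2w}+\frac1\lambda\Big(\tilde p\cdot f-\frac12\tilde p_1^2\Big).
\]
Dots now denote $d/d\tau$. At $\lambda=\infty$ the equations are
\begin{equation}\label{e:lim}
\dot x_1=-x_1,\qquad w\ddot\xi=\nabla_\xi G,\qquad \dot{\tilde p}_1=\tilde p_1-\partial_1G .
\end{equation}
The origin is hyperbolic, with eigenvalues $\pm1$ and $\pm\sqrt{a/w}$.

We claim that, for every solution of the first two equations with $(\xi,\dot\xi)\to0$, the curve $\xi$ minimizes
\begin{equation}\label{e:act}
\int\Big(\frac w2|\dot\xi|^2+G(x_1(\tau),\xi)\Big)d\tau
\end{equation}
on each bounded interval, among Lipschitz curves with the same endpoints. Choose the decaying solution $\tilde p_1$. The resulting orbit is a limit of stable extremals as $\lambda\to\infty$, and these are optimal. The running cost per unit of $\tau$ is
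\[
\frac\lambda2(x_1^2+\dot x_1^2)-\dot x_1f_1+\frac{f_1^2}{2\lambda}+\frac a2|\xi|^2+x_1b\cdot\xi+\frac w2\Big|\dot\xi-\frac{f_\xi}\lambda\Big|^2 .
\]
Keep $x_1(\cdot)$ fixed and add to $\xi$ a Lipschitz function vanishing outside the interval. The first term cancels in the comparison of costs, and the other terms converge to \eqref{e:act}. This proves the claim.

2. Suppose that $|\nabla f_1|\le L$. Fix $a>0$ and $\bar x=(\bar x_1,\bar\xi)$ with $\bar x_1>0$, and let $x_1=\bar x_1e^{-\tau}$. For $w\le a$ we find $b$ and a decaying solution with $\xi(0)=\bar\xi$, $\dot\xi(0)=0$. Put $\omega=\sqrt{a/w}\ge1$ and
\[
(\mathcal T\xi)(\tau)=-\frac{\omega}{2a}\int_0^\infty\big(e^{-\omega|\tau-s|}+e^{-\omega(\tau+s)}\big)\,x_1(s)\big[b+\nabla_\xi f_1(x_1(s),\xi(s))\big]ds,
\]
where $b=b(\xi)$ is determined by $(\mathcal T\xi)(0)=\bar\xi$. Then
\[
|b|\le L+2a|\bar\xi|/\bar x_1,\qquad |\mathcal T\xi|\le\bar x_1(|b|+L)/a .
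\]
The map $\mathcal T$ is continuous on the space of continuous functions vanishing at infinity. Its image is equicontinuous and decays uniformly. Schauder's theorem gives a fixed point, which is the required solution. The two bounds are independent of $w$.

3. The energy $\mathcal E=G-\frac w2|\dot\xi|^2$ satisfies $\mathcal E(0)=G(\bar x)$ and $|\dot{\mathcal E}|=|x_1\partial_1G|\le C$. Hence the integral \eqref{e:act} over $[0,\delta]$ is at least $\delta G(\bar x)-C\delta^2$.

Fix any $\hat\xi$ and let $\delta=w^{1/4}$, with $w$ small. Compare with the curve that moves linearly to $\hat\xi$ in time $\sqrt w$, rests there, and moves linearly to $\xi(\delta)$ in time $\sqrt w$. Its integral is at most $\delta G(\bar x_1,\hat\xi)+C\delta^2$. By Step 1,
\[
G(\bar x_1,\bar\xi)\le G(\bar x_1,\hat\xi)+Cw^{1/4},
\]
with $C$ independent of $w$. Let $w\to0$ along a sequence for which $b$ converges. It follows that $\bar x_1f_1(\bar x_1,\cdot)+\frac a2|\cdot|^2$ has a supporting affine function at $\bar\xi$. Since $\bar\xi$ and $a>0$ were arbitrary, $f_1(\bar x_1,\cdot)$ is convex.

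4. Thus $c\cdot f$ is convex on $\{c\cdot x=r\}$ for all $c\ne0$ and $r>0$. Letting $r\to0$ for both $c$ and $-c$ shows that $c\cdot f$ is affine on $c^\perp$, so it equals $c\cdot Ax$ there. Hence $f(x)-Ax=\phi(x)x$ for $x\ne0$.

The function $\phi$ is bounded, and it is convex on each hyperplane that misses the origin. It is therefore constant on each such hyperplane. Since $n\ge2$, it is constant, and $f$ is linear. This proves (a).

5. For (b), take $a=w=1$ and $b=0$. The local stable manifold of \eqref{e:lim} contains an orbit with $x_1>0$. If $f_1(0,\xi)$ had a nonzero cubic part, then adding large multiples of a bump function to $\xi$ would send \eqref{e:act} to $-\infty$. Thus $c\cdot f=c\cdot Ax$ on $c^\perp$ for every $c$, and $f=Ax+(x^\top Nx)x$ for a symmetric $N$.

Now $G$ is quadratic in $\xi$, with Hessian $I+2x_1^2N'$, where $N'$ is the restriction of $N$ to $\{x_1=0\}$. The equation for $\xi$ is linear, so the orbit extends to all negative times, where $x_1\to\infty$. Minimality of \eqref{e:act} forces $N'\succeq0$. The hyperplane was arbitrary, so $N\succeq0$.
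\end{proof}

\subsection{Generic systems with any number of inputs}

Let $g_1$ be the first column of $g$. If $(A,g_1(0))$ is controllable, there are linear coordinates in which
\[
Ax+g_1(0)u_1=(x_2,\dots,x_n,\ a\cdot x+u_1).
\]

\textbf{Assumption 3.} We have $n\ge3$, the pair $(A,g_1(0))$ is controllable, and in these coordinates
\[
\kappa:=\frac12\,\frac{d^2}{ds^2}\Big|_{s=0}\,e_{n-1}\cdot\big[f(se_1)-a_1s\,g_1(se_1)\big]\ne0 .
\]
This is an open and dense condition on the second-order Taylor polynomial of $F$ at the origin.

\begin{theorem}\label{t:generic}
Under Assumptions 1 and 3, let $\Omega$ be any open neighborhood of the origin. There is a standard weight with a stable extremal in $\Omega$ that costs strictly more than another admissible trajectory in $\Omega$ from the same state. For this weight, $V_0$ does not extend to a $C^1$ solution of the HJB equation on $\Omega$.
\end{theorem}

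\begin{proof}
The last statement follows from the first by Lemma \ref{l:ver}. We choose a linear output whose zero dynamics are close to a system with a homoclinic loop. Following the loop is then almost free, whereas staying near the origin is not. In Steps 1--4 we assume $m=1$ and put $k=n-1\ge2$.

1. We rescale the system. Let $\xi_1,\dots,\xi_k$ be the local first integrals of $g$ with $\xi_i=x_i$ on $\{x_n=0\}$. Since $g(0)=e_n$, we have $\xi_i=x_i+O(|x||x_n|)$. The derivative $\dot\xi_i$ does not depend on $u$. Evaluating it at $(x,u)=(se_1,-a_1s)$ shows that the coefficient of $\xi_1^2$ in $\dot\xi_k$ is $\kappa$. Set
\[
\xi_i=\varepsilon^{k+i-1}X_i\quad(i\le k),\qquad x_n=\varepsilon^{2k}X_n,\qquad u=\varepsilon^k\tilde u,\qquad \tau=\varepsilon t .
\]
Primes denote $d/d\tau$. On $|x|\le\varepsilon$, Taylor's formula gives
\begin{equation}\label{e:scaled}
\begin{aligned}
X_i'&=X_{i+1}+O(\varepsilon|X|^2)\qquad(i<k),\\
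X_k'&=X_n+\kappa X_1^2+O(\varepsilon|X|^2),\\
\varepsilon^{k+1}X_n'&=(1+O(\varepsilon))\,\tilde u+O(|X|).
\end{aligned}
\end{equation}
The linear functions $\tilde X_i=\varepsilon^{-(k+i-1)}x_i$, $i\le n$, satisfy $\tilde X=X+O(\varepsilon|X|)$. Write $\Xi=(X_1,\dots,X_k)$. The \emph{limit system} consists of the first two lines of \eqref{e:scaled} at $\varepsilon=0$, with control $X_n$. Each smooth function $X_1(\tau)$ determines one of its trajectories.

2. We construct the loop. Let
\[
P(s)=(s-1)\prod_{j=k-1}^{2k-3}(s+j)=\sum_{j=0}^kP_js^j,\qquad L(X)=\sum_{j=0}^kP_jX_{j+1}.
\]
Along the limit system, $L(X)=P(\partial_\tau)X_1-\kappa X_1^2$. The functions $h_{i,j}=e^{i\tau}(1+e^\tau)^{-j}$ satisfy
\[
(\partial_\tau-i)h_{i,j}=-j\,h_{i+1,j+1},\qquad (\partial_\tau-i+j)h_{i,j}=j\,h_{i,j+1}.
\]
Applying the first identity once and the second $k-1$ times gives
\[
P(\partial_\tau)h_{1,k}=-\frac{(2k-1)!}{(k-1)!}\,h_{1,k}^2 .
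\]
Hence a nonzero multiple $h$ of $h_{1,k}$ solves $P(\partial_\tau)h=\kappa h^2$. It decays exponentially at both ends. We take the cost
\[
J=\int_0^\infty\big(L(\tilde X)^2+\delta|\tilde X|^2+\delta\tilde u^2\big)d\tau,
\]
which comes from a standard weight. Small parameters will be chosen in the order $r,d,\delta,\varepsilon$. Constants $C$ do not depend on them.

3. We construct two trajectories with the same initial state. Consider the limit trajectories $\bar X$ given by
\[
\bar X_1=h(\tau+\log d)\qquad\text{and}\qquad \bar X_1=\chi(\tau)\,h(\tau+\log d),
\]
where $\chi$ is a cutoff equal to $1$ near $0$ and to $0$ for $\tau\ge1$. The first has $L(\bar X)=0$. The second is $O(d)$ and is supported in $[0,1]$.

To realize either one in \eqref{e:scaled}, impose $X_n=\bar X_n+K(\Xi-\bar\Xi)$, where $K$ stabilizes the chain of $k$ integrators. The equation for $\Xi-\bar\Xi$ has an exponentially stable linear part, because $\bar X_1$ is integrable. So $\Xi-\bar\Xi=O(\varepsilon)$ in $H^1(0,\infty)$, and the last line of \eqref{e:scaled} determines $\tilde u$. For small $\varepsilon$ we obtain two admissible trajectories in $|x|\le\varepsilon$. The first has $J\le C\delta$. The second has $J\le Cd^2$ and $|X|\le Cd$.

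4. Minimize $J$ from the same initial state, subject to $|\Xi|\le r$ and $|x_n|\le\varepsilon/2$. The second trajectory is feasible. The direct method gives a minimizer, with cost $J^*\le Cd^2$.

The $L^2$ norms of its $X$ and $\tilde u$ are at most $C\delta^{-1/2}$. The last line of \eqref{e:scaled} gives
\[
\sup X_n^2\le2\|X_n\|_{L^2}\|X_n'\|_{L^2}\le C\delta^{-1}\varepsilon^{-k-1}.
\]
Thus $|x_n|\le C\delta^{-1/2}\varepsilon^{(3k-1)/2}<\varepsilon/2$. Next, let $\Gamma$ be the companion matrix of $P$, which is hyperbolic. Then
\[
\Xi'=\Gamma\,\Xi+e_k\big(L(\tilde X)+\kappa X_1^2\big)+O(\varepsilon|X|+\varepsilon|X|^2).
\]
The last term tends to zero in $L^1+L^2$ as $\varepsilon\to0$. Integrate the stable component from $0$ and the unstable component $\Xi^u$ from $\infty$. This gives
\begin{align*}
\|\Xi\|_\infty&\le C\big(d+\sqrt{J^*}+\|\Xi\|_\infty^2\big)+o(1),\\
|\Xi^u(0)|&\le C\big(\sqrt{J^*}+\|\Xi\|_\infty^2\big)+o(1).
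\end{align*}
For small $r$, the first estimate yields $\|\Xi\|_\infty\le Cd<r$. Neither constraint is active, so the minimizer is a stable extremal.

Up to $O(d^2)$, the vector $\Xi(0)$ is a fixed nonzero multiple of $d(1,\dots,1)$, an eigenvector of $\Gamma$ with eigenvalue $1$. So $|\Xi^u(0)|\ge d/C$, and the second estimate yields $J^*\ge d^2/C$. For $\delta$ small compared with $d^2$, the first trajectory of Step 3 is strictly cheaper. Both trajectories lie in $\Omega$ when $\varepsilon$ is small.

5. If $m>1$, give the remaining inputs the weight $\lambda I$. As $\lambda\to\infty$, the characteristic system converges to the single-input one. By persistence, the extremal of Step 4 is a limit of stable extremals in $\Omega$, whose costs converge to $J^*$. From their initial states, use the control of the cheaper trajectory for a fixed long time, followed by the single-input local optimal feedback. For large $\lambda$, this stays in $\Omega$ and is still strictly cheaper.
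\end{proof}

\section{Examples}\label{s:ex}

\emph{A plant with a smooth optimal feedback for all weights.} For $\dot x=Ax+Bu+|x|^2x$ with $(A,B)$ controllable, the optimal control problem becomes
\[
\min\ \frac12\int_0^\infty\frac{|(\xi,\nu)|_M^2}{1-2\int_0^t|\xi|^2ds}\,dt,\qquad \dot\xi=A\xi+B\nu,\quad \xi(0)=x_0,
\]
subject to $2\int_0^\infty|\xi|^2<1$. The integrand is a quadratic form divided by a positive concave function, which makes the convexity visible.

\emph{Examples of higher degree.} If $\phi$ depends only on $x$, then \eqref{e:tb} gives
\[
\frac d{dt}(\beta-\vartheta^2)=\sigma(\beta-\vartheta^2)+\big[D^2\phi[y,y]-2\vartheta\,\nabla\phi\cdot y+\sigma\vartheta^2\big].
\]
For a convex homogeneous polynomial of even degree $j\ge2$, the bracket equals
\[
D^2\phi[\hat y,\hat y]+\frac{j(j-2)}{j-1}\,\phi\,\vartheta^2\ge0,\qquad \hat y=y-\frac{\vartheta x}{j-1}.
\]
The bracket is linear in $\phi$, so every sum of such polynomials satisfies \eqref{e:D}.

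\emph{An Allen-Cahn lattice.} The plant $\dot x_i=(Ax)_i-x_i^3+u_i$ with $n\ge2$ is proper, since $x\cdot f\le\|A\||x|^2$. By Theorem \ref{t:full}(b) and Lemma \ref{l:rel}, there are constant $Q,W$ and a state with two distinct optimal controls.

\emph{The modified van der Pol oscillator of \cite{CZ}.} Its first equation is $\dot x_1=x_2$. By Corollary \ref{c:list}(a), properties (G), (O) and (S) fail for some time-varying weight. This makes no claim about the weights $Q=I$, $W=1$ used in \cite{CZ}.

\section{Conclusion}

For analytic plants with controllable linearization and at least three states, the stable manifold is a graph for all time-varying quadratic costs exactly when the nonlinearity is radial and dissipative in the sense of \eqref{e:D}. For these plants, every orbit computed by the stable manifold method is globally optimal. For the other plants in this setting, the graph assumption must be checked for the weights in use. Theorems \ref{t:full} and \ref{t:generic} show that the same obstruction appears with constant $Q$ and $W$.

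Two questions remain open. We do not know whether \eqref{e:D} is necessary when $n=2$. For constant weights, we have a complete classification only for the fully actuated systems of Theorem \ref{t:full}.

\appendix
\section{Proofs of the preliminary lemmas}\label{a:proofs}

\begin{proof}[Proof of Lemma \ref{l:ver}]
Along trajectories in $\mathcal O$ we have $\frac d{dt}\Psi+\frac12|z|_M^2\ge0$, with equality when $u$ attains the minimum in $H(t,x,\nabla\Psi)$. It therefore suffices to show that $p=\nabla\Psi$ along a stable extremal in $\mathcal O$. This holds at large times, and it is a closed condition.

Suppose that it holds on $[t_1,\infty)$. By Peano's theorem, solve $\dot{\tilde x}=\partial_pH(t,\tilde x,\nabla\Psi)$ backward from $x(t_1)$ for a short time, and let $\tilde u$ be the corresponding control. For $t<t_1$, start at a state $x'$ near $\tilde x(t)$ and apply $\tilde u$. The cost on $[t,t_1]$ plus the terminal value of $\Psi$ is at least $\Psi(t,x')$, with equality at $x'=\tilde x(t)$.

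Differentiating in $x'$ shows that $\nabla\Psi(t,\tilde x(t))$ solves the adjoint equation. So $(\tilde x,\nabla\Psi)$ solves \eqref{e:char}, and by uniqueness it coincides with $(x,p)$. The identity thus extends to times before $t_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rel}]
Under (S), dynamic programming shows that $V$ solves \eqref{e:HJB}. Admissible trajectories stay in $\D$, so Lemma \ref{l:ver} gives (O).

Let the plant be proper. A sequence of admissible trajectories with convergent initial conditions and bounded costs has a subsequence whose controls converge weakly in $L^2$ and whose states converge locally uniformly. The limit is admissible, and the cost is lower semicontinuous. Hence optimal trajectories exist, and they are stable extremals. Under (G) there is only one stable extremal over each point, which gives (U) and (S).

Assume (U). The function $V$ is upper semicontinuous: from a nearby initial condition, use the same control for a long time and then the local optimal feedback. By the compactness above and uniqueness, the optimal state at a fixed large time $T$ depends continuously on the initial condition. Since $p(T)=\nabla V_0(x(T))$, flowing backward shows that the optimal extremals define a continuous section $\R\times\D\to\Lambda_M$.

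The image of this section is open by invariance of domain. It is closed because it is the fixed point set of the section composed with the projection. As $\Lambda_M$ is connected, (O) follows.
\end{proof}

\end{document}
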